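# A Short Proof of the PONSS Guarantee for Subset Selection under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing at most $k$ items to maximize a monotone set function is harder when every evaluation is noisy. Qian, Shi, Yu, Tang and Zhou designed the PONSS algorithm for this setting. They proved that multiplicative noise costs it only a factor $\frac{1-\epsilon}{1+\epsilon}$ relative to the noise-free greedy guarantee. We give a short, self-contained proof of their theorem. It examines a single iteration, obtains a linear recurrence, and bounds the solution by a one-line induction. The same argument improves the success probability, covers every running time, and handles additive noise.

## 1 Introduction

In subset selection, one seeks at most $k$ out of $n$ items that maximize a monotone function $f$. With exact evaluations, the greedy algorithm has approximation ratio $1-1/e$ for submodular $f$ [7], and $1-e^{-\gamma}$ for submodularity ratio $\gamma$ [2]. Pareto optimization, which evolves an archive of sets of different sizes, matches these ratios [5, 10]. Crawford [1] showed that it nearly matches them in expectation with fewer evaluations.

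Noise can mislead each greedy choice [6]. Qian et al. [9] therefore introduced PONSS, which keeps up to $B$ sets of each size and resolves overflows by a noisy tournament. Their main result, Theorem 5 of [9], gives it a ratio of at least $\frac{1-\epsilon}{1+\epsilon}(1-e^{-\gamma})$. Later work includes a distributed version [8] and an empirically evaluated variant [11]. We know of no earlier simplification of the proof.

That proof analyzes the run as a whole. It first assumes that no tournament ever loses its best value. Under this assumption, it shows that a progress index never decreases, and divides the run into $k$ phases, each of which should raise the index. It then estimates the error of one tournament by integrating a logarithm, takes a union bound over all iterations, and combines the two probability estimates.

This paper works instead with the probability that the archive currently lacks a set of a given quality. The results are as follows.

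- We prove Theorem 5 of [9] from one recurrence for these probabilities (**Theorem 1**). There is no assumption about the whole run, no progress index, no division into phases and no union bound over time. A telescoping product replaces the integral.
- The resulting bound is stronger. The original success bound never exceeds $1/2$, and its union bound worsens as the run gets longer. Ours improves with time and, when comparisons have a positive bias, can be made arbitrarily close to $1$.
- Changing two inequalities gives the additive-noise guarantee, Theorem 6 of [9] (**Theorem 2**).

We take the local ingredients from [9]: the quality thresholds, the soundness of $\theta$-domination, and the probabilities for one mutation and one tournament round. All are proved again below. Linear recurrences over fitness thresholds have been used for other evolutionary algorithms, for example by Eremeev [4]. Our induction is in the spirit of the tail bound for multiplicative drift [3].

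Section 2 sets up the problem, Section 3 describes and analyzes PONSS, and Section 4 concludes.

## 2 Noisy Subset Selection

Let $V$ be a set of $n$ items and let $1\le k\le n$. The objective $f:2^V\to\mathbb R$ is monotone, and $f(\emptyset)=0$. Logarithms are natural.

**Definition 1** (Subset Selection). *The task is to find $X\subseteq V$ with $|X|\le k$ attaining $OPT=\max_{|Y|\le k}f(Y)$.*

**Definition 2** (Submodularity Ratio [2]). *With the convention $0/0=1$, put*
$$\gamma_{X,k}=\min_{L\subseteq X,\ |S|\le k,\ S\cap L=\emptyset}\frac{\sum_{v\in S}\big(f(L\cup\{v\})-f(L)\big)}{f(L\cup S)-f(L)},\qquad \gamma_{\min}=\min_{|X|=k-1}\gamma_{X,k}.$$

We write $\gamma$ for $\gamma_{\min}$. Monotonicity gives $\gamma\ge0$, and a singleton $S$ gives $\gamma\le1$. Every $L$ with $|L|<k$ lies in a set of size $k-1$, so the quotient above is at least $\gamma$ for all such $L$.

An algorithm sees only random estimates $F$ of $f$. Under *multiplicative noise*, with $0\le\epsilon<1$, every evaluation satisfies
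$$(1-\epsilon)f(x)\le F(x)\le(1+\epsilon)f(x).\tag{1}$$
Under *additive noise*, every evaluation satisfies
$$|F(x)-f(x)|\le\epsilon.\tag{2}$$
As in Eq. (5) of [9], we assume that for some $\delta\in[0,1/2)$, fresh independent evaluations satisfy
$$\Pr\big(F(x)>F(y)\big)\ge\tfrac12+\delta\quad\text{whenever } f(x)>f(y).\tag{3}$$

## 3 The PONSS Algorithm

PONSS trusts a comparison only when it is won by a margin, which is set by a parameter $\theta\in[0,1)$. Let $f_1(x)=F(x)$ if $|x|<2k$, and $f_1(x)=-\infty$ otherwise.

**Definition 3** (Multiplicative $\theta$-Domination [9]). *Write $x\succeq_\theta y$ if $|x|\le|y|$ and $f_1(x)\ge\frac{1+\theta}{1-\theta}f_1(y)$. Write $x\succ_\theta y$ if, in addition, at least one of the two inequalities is strict.*

> **Algorithm 1** PONSS [9], with parameters $T$, $\theta$ and an integer $B\ge1$
>
> Start with the archive $P=\{\emptyset\}$ and perform $T$ iterations of the following steps.
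>
> 1. *Mutation.* Pick $x\in P$ uniformly. Obtain $x'$ from $x$ by toggling each item independently with probability $1/n$.
> 2. *Comparison.* If $z\succ_\theta x'$ for some $z\in P$, end the iteration. Otherwise remove every $z$ with $x'\succeq_\theta z$ from $P$, and insert $x'$.
> 3. *Tournament.* Let $Q=\{z\in P:|z|=|x'|\}$. If $|Q|=B+1$, play $B$ rounds and then delete from $P$ the one set left in $Q$. In each round, a uniformly random pair from $Q$ is evaluated afresh. The set with the larger value (ties broken randomly) leaves $Q$ and keeps its place in $P$.
>
> Return a set $X$ with the largest $F$ value among the members of $P$ of size at most $k$.

The empty set always remains in $P$, and it dominates every set of size at least $2k$. Between iterations, each of the sizes $1,\dots,2k-1$ occurs at most $B$ times, so
$$|P|\le M:=1+(2k-1)B.$$
For $\theta\ge\epsilon$, domination is sound: if $|y|<2k$, then
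$$x\succeq_\theta y\quad\Longrightarrow\quad |x|\le|y|\ \text{ and }\ f(x)\ge f(y).\tag{4}$$
Indeed, Eq. (1) gives $(1+\epsilon)f(x)\ge F(x)\ge\frac{1+\epsilon}{1-\epsilon}F(y)\ge(1+\epsilon)f(y)$.

For $0\le j\le k$, call a set $x$ **$j$-good** if
$$|x|\le j\quad\text{and}\quad OPT-f(x)\le(1-\gamma/k)^j\,OPT.$$
The following lemma is the usual greedy step [2, 7].

**Lemma 1.** *If $1\le j\le k$ and $x$ is $(j-1)$-good, then $x\cup\{v\}$ is $j$-good for some $v\notin x$.*

*Proof.* Let $g=OPT-f(x)\ge0$. If $g=0$, any $v\notin x$ works. Otherwise, let $X^*$ be optimal, so that $S=X^*\setminus x$ has between $1$ and $k$ items. By Definition 2 and monotonicity, their marginal gains at $x$ sum to at least $\gamma\,(f(x\cup S)-f(x))\ge\gamma g$. Adding the best of them leaves a gap of at most $(1-\gamma/k)g$. $\square$

The last sentence of the next theorem contains Theorem 5 of [9]. Its denominator is $B^{2\delta}$, with $\delta$ in the exponent, as derived in the proof in [9] and as stated in Theorem 6 there.

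**Theorem 1.** *Assume Eqs. (1) and (3), and let $\theta\ge\epsilon$. After any number $T$ of iterations, PONSS returns a set $X$ with $|X|\le k$ and*
$$f(X)\ge\frac{1-\epsilon}{1+\epsilon}\left(1-\Big(1-\frac{\gamma_{\min}}k\Big)^k\right)OPT,$$
*except with probability at most*
$$k\exp\Big(-\frac{T}{2eBnk^2}\Big)+\frac{enk(2k-1)}{B^{2\delta}}.\tag{5}$$
*In particular, for every $T\ge2eBnk^2\log2k$, it succeeds with probability at least $\frac12\big(1-\frac{12nk^2\log2k}{B^{2\delta}}\big)$.*

*Proof.* Let $a_j(t)$ be the probability that $P$ has no $j$-good set after $t$ iterations. If the final archive has a $k$-good set $z$, then
$$f(X)\ge\frac{F(X)}{1+\epsilon}\ge\frac{F(z)}{1+\epsilon}\ge\frac{1-\epsilon}{1+\epsilon}f(z),\tag{6}$$
so it suffices to bound $a_k(T)$. Put $p=1/(enM)$ and $q=(B+1)^{-1-2\delta}$. Fix $1\le j\le k$ and consider iteration $t+1$.

*Gaining a $j$-good set.* With probability at least $a_j(t)-a_{j-1}(t)$, the archive has a $(j-1)$-good set but no $j$-good set. Given any such archive, Lemma 1 shows that $x'$ is $j$-good with probability at least $\frac1M\cdot\frac1n(1-\frac1n)^{n-1}\ge p$. Hence $P\cup\{x'\}$ lacks a $j$-good set with probability at most $a_j(t)-p\,(a_j(t)-a_{j-1}(t))$.

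*Losing the last one.* Suppose that $P\cup\{x'\}$ has a $j$-good set. Step 2 discards a set $y$ only in favor of a retained set $x\succeq_\theta y$, so by Eq. (4) a $j$-good set survives this step. Step 3 deletes at most one set, so it can remove the last $j$-good set only if $Q$ has exactly one $j$-good member $z$. The other members have the same size as $z$, and therefore strictly smaller $f$ values. When $m$ sets including $z$ remain in $Q$, the set $z$ is drawn with probability $2/m$, and by Eq. (3) it then wins with probability at least $\frac12+\delta$. Thus $z$ is deleted with probability at most
$$\prod_{m=2}^{B+1}\Big(1-\frac{1+2\delta}{m}\Big)\le\prod_{m=2}^{B+1}\Big(\frac{m-1}{m}\Big)^{1+2\delta}=q,$$
by Bernoulli's inequality.

*The recurrence.* Adding the two bounds gives
$$a_j(t+1)\le(1-p)\,a_j(t)+p\,a_{j-1}(t)+q.\tag{7}$$
We claim that $a_j(t)\le j\,(r^t+q/p)$ for all $0\le j\le k$ and $t\ge0$, where $r=1-p/k$. This holds for $j=0$ because $\emptyset\in P$. It holds for $t=0$ and $j\ge1$ because the right side is at least $1$. For $1\le j\le k$, Eq. (7) and induction on $t$ give
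$$a_j(t+1)\le(j-p)\Big(r^t+\frac qp\Big)+q=(j-p)\,r^t+\frac{jq}p\le j\Big(r^{t+1}+\frac qp\Big).$$

Therefore $a_k(T)\le ke^{-pT/k}+kq/p$. Using $M\le2kB$ in the first term and $M\le(2k-1)(B+1)$ in the second yields Eq. (5).

For $T\ge2eBnk^2\log2k$, the first term of Eq. (5) is at most $1/2$. The second is at most $6nk^2\log(2k)/B^{2\delta}$, because $2k-1\le2k\log2k$ and $2e<6$. $\square$

The proof lets the algorithm lose a good set and find another later, which is why the second term of Eq. (5) does not grow with $T$. For $\delta>0$ and any $\eta\in(0,1)$, the failure probability is at most $\eta$ once $B^{2\delta}\ge4enk^2/\eta$ and $T\ge2eBnk^2\log(2k/\eta)$.

Under additive noise, PONSS uses an additive margin, with any $\theta\ge0$.

**Definition 4** (Additive $\theta$-Domination [9]). *The relations $\succeq_\theta$ and $\succ_\theta$ are those of Definition 3, with the condition on $f_1$ replaced by $f_1(x)\ge f_1(y)+2\theta$.*

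**Theorem 2.** *Assume Eqs. (2) and (3), and let $\theta\ge\epsilon$. With the probability bounds of Theorem 1, PONSS with additive $\theta$-domination returns a set $X$ with $|X|\le k$ and*
$$f(X)\ge\left(1-\Big(1-\frac{\gamma_{\min}}k\Big)^k\right)OPT-2\epsilon.$$

*Proof.* The form of the noise and of the margin was used only in Eqs. (4) and (6). Eq. (4) now follows from $f(x)\ge F(x)-\epsilon\ge F(y)+\epsilon\ge f(y)$. Eq. (6) becomes $f(X)\ge F(X)-\epsilon\ge F(z)-\epsilon\ge f(z)-2\epsilon$. $\square$

## 4 Conclusion

The guarantee for PONSS rests on two facts about one iteration. An archive with a $(j-1)$-good set produces a $j$-good set with probability at least $p$, and the last $j$-good set is lost with probability at most $q$. The resulting recurrence proves both PONSS theorems of Qian et al., with a smaller failure probability and at every running time beyond the one they prescribe.
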